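\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{An iterated-logarithm barrier for Bayesian phylogenetic tree reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a posterior on binary phylogenetic trees can contract, uniformly over all branch lengths, without becoming certain of a false topological feature.
Fix a known, stationary, reversible mutation model, $n\ge4$ leaves, and any prior that does not depend on the number $k$ of sites.
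Suppose the posterior contracts uniformly within Hellinger distance $\rho\sqrt{\log\log k/(2k)}$ for some $\rho<1$.
Then, along an explicit sequence of true trees, it becomes certain of a false cherry (for unrooted trees) or of a false root position (for ultrametric trees).
The constant is sharp: one prior attains every $\rho>1$ and keeps the posterior probability of the true topology uniformly bounded away from zero in probability.
Without the latter requirement, the rate $k^{-1/2}$ is attainable.
We also show that the worst-case rate of the usual uniform-topology, exponential-length prior is exactly $\sqrt{n\log k/k}$, for $n$ up to a small power of $k$.
For that prior, the exponent of $\log k$ in the rate of Kirichenko, Kelly and Koskela can therefore be lowered from above $5/4$ to $3/4$, and in the worst case no further.
\end{abstract}

\section{Introduction}

A Bayesian phylogenetic analysis fits a tree with branch lengths to aligned DNA sequences, and attaches a posterior probability to each topology.
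Users rely on both outputs: they want the fit to be accurate, and they discard topologies with negligible support.
For a fixed binary tree, \citet{steel2013} proved that the true topology is eventually selected.
\citet{kkk} treated topology and branch lengths jointly, and dispensed with the bounds on branch lengths assumed in frequentist work such as \citet{roch2017} and \citet{dinh2018}.
For $k$ sites and $n=O(\sqrt{\log k})$ leaves, they obtained the Hellinger contraction rate $(\log k)^{3/4+\beta/2}/\sqrt k$, for any $\beta>1$, under two standard priors.

We ask whether the logarithmic factor can be removed, by a better proof or by a better prior, in a guarantee that is uniform over branch lengths.
For fixed $n$ there is no lack of information, because the empirical frequencies of site patterns are accurate to order $k^{-1/2}$ on every tree.
The obstacle turns out to be the other output of the analysis, the support for topologies.

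That support is known to be delicate near unresolved trees.
\citet{steelmatsen2007} proved that data from a star tree strongly favor a given resolution with non-vanishing probability.
\citet{susko2008} and \citet{kolaczkowski2009} found that posteriors tend to group long branches together, much as parsimony does \citep{felsenstein1978}, and \citet{susko2015} extended the analysis and proposed corrections.
\citet{drton2017} computed how vanishing correlations change the marginal likelihood of Gaussian latent trees.
These results concern particular priors, or priors subject to regularity conditions.
They do not say what can be achieved by an arbitrary prior, or what the removal of the bias must cost.

We identify that cost exactly, for a known reversible mutation model, a fixed $n\ge4$, and priors that do not depend on $k$.
It is the Hellinger radius
\begin{equation}\label{ell}
\ell_k:=\sqrt{\frac{\log\log k}{2k}}.
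\end{equation}
\emph{Every} prior whose posterior contracts uniformly within $\rho\ell_k$, for some $\rho<1$, gives probability tending to one to a false feature of certain trees (Theorem~\ref{thm:barrier}).
For unrooted trees the failure is long-branch attraction, and for ultrametric trees it is a misplaced root.
The trees are explicit and do not depend on the prior.
Conversely, there is a prior which avoids all such failures and attains every $\rho>1$, and another which attains the rate $k^{-1/2}$ (Theorem~\ref{thm:priors}).
The threshold is the same for both kinds of tree, for every $n\ge4$, and for every reversible mutation model.

The closest analogue that we know is the conflict between consistent selection among nested models and minimax estimation \citep{yang2005}.
There, a factor of order $\log\log k$ in squared risk suffices for consistency \citep{vanderpas2018}, and \citet{kirichenko2020} showed that such a factor is unavoidable when the sample size may depend on the data.
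In our problem the models are disjoint and have equal dimension, the sample size is deterministic, and the posterior is allowed to remain undecided between them.
The conflict comes from the way the models meet at extreme branch lengths.

We also treat the two priors of \citet{kkk}.
The worst-case rate of their uniform prior is exactly $\sqrt{n\log k/k}$ for $4\le n\le k^\kappa$, where $\kappa>0$ is a constant (Theorem~\ref{thm:uniform}).
Their result for this prior therefore holds with $\beta=0$, and there is an infinite-leaf tree for which it fails with any $\beta<0$ (Corollary~\ref{cor:exponent}).
For the Kingman prior and fixed $n$, the rate $\sqrt{\log k/k}$ holds uniformly, and it cannot be improved when $n=6$ (Theorem~\ref{thm:kingman}).

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results for general priors, and Section~\ref{sec:examples} states those for the two examples.
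Section~\ref{sec:discussion} discusses their scope.
The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:technical}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Uniform posterior contraction}

Let $\{P_\theta\}_{\theta\in\Theta}$ be strictly positive distributions on a set of $N$ site patterns $\bfa$.
The data are $k$ independent patterns, and $\bbP_\theta,\E_\theta$ refer to sampling them from $P_\theta$.
A prior is any Borel probability measure $\Pi$ on $\Theta$, and $\Pi_k$ denotes its posterior.
The Hellinger distance is
\[
h(P,P'):=\Big(\sum_{\bfa}\big(\sqrt{P(\bfa)}-\sqrt{P'(\bfa)}\big)^2\Big)^{1/2}.
\]
(The formula displayed for $d_H$ by \citet{kkk} is $h^2/2$, but their proofs and rates concern the metric.)
We write $h(\theta,\theta')$ for $h(P_\theta,P_{\theta'})$, and $B(\theta,s)$ for the closed ball.
We also use $\KL(P\|P')=\sum P\log(P/P')$ and $\chi^2(P\|P')=\sum(P-P')^2/P'$.
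Recall that $h^2\le\KL\le\chi^2$, and that $|\sqrt{P(F)}-\sqrt{P'(F)}|\le h(P,P')$ for each event $F$.

We call $\eps_k$ a \emph{uniform radius} for $\Pi$ if
\[
\sup_{\theta_0\in\Theta}\E_{\theta_0}\Pi_k\big(\theta:h(\theta,\theta_0)>\eps_k\big)\to0\qquad\text{as }k\to\infty .
\]
Let $k_\bfa$ be the number of sites with pattern $\bfa$, and put $\hat P(\bfa)=k_\bfa/k$.
The posterior is proportional to $\Phi\,d\Pi$, where
\[
\Phi(\theta):=\prod_{\bfa:\,k_\bfa>0}\big(P_\theta(\bfa)/\hat P(\bfa)\big)^{k_\bfa}.
\]
The following estimates need no lower bound on pattern probabilities.

\begin{lem}\label{lem:likelihood}
Put $u_\bfa=\sqrt{kP_\theta(\bfa)}$.
\begin{enumerate}
\item[(a)] For some $\xi_\bfa>0$ between $u_\bfa$ and $\sqrt{k_\bfa}$,
\[
-\log\Phi(\theta)=\sum_\bfa\Big(1+\frac{k_\bfa}{\xi_\bfa^2}\Big)\big(u_\bfa-\sqrt{k_\bfa}\big)^2\ \ge\ k\,h(P_\theta,\hat P)^2 .
\]
\item[(b)] $|\Phi(\theta)-\Phi(\theta')|\le C_0\sqrt k\,h(\theta,\theta')$, where $C_0$ depends only on $N$.
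\item[(c)] For $L\ge1$, the event $G_L=\{\Phi(\theta_0)\ge e^{-L}\}$ has $\bbP_{\theta_0}$-probability at least $1-N/L$.
On $G_L$ we have $h(P_{\theta_0},\hat P)\le\sqrt{L/k}$, and $\Phi\ge e^{-L}/2$ on $B(\theta_0,s_L/\sqrt k)$, where $s_L\in(0,1]$ depends only on $L$ and $N$.
\end{enumerate}
\end{lem}

\subsection{Two state spaces of trees}

We use the two spaces of binary trees with $n$ labeled leaves from the examples of \citet{kkk}.
An element $\theta=(T,\bfx)$ of $\Theta^{U,n}$ is an unrooted topology together with $2n-3$ branch lengths in $(0,\infty)$.
An element of $\Theta^{K,n}$ is a rooted ultrametric tree, given by a ranked topology $T$ and the $n-1$ holding times in $(0,\infty)$ that precede successive mergers.
In either space, $\Theta_T$ is the set of trees with topology $T$, and $d_\theta(i,j)$ is the length of the path between $i$ and $j$.
A \emph{cherry} is a pair of leaves with a common neighbor.

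We call a prior \emph{honest} if
\begin{equation}\label{honest}
\lim_{\alpha\downarrow0}\ \sup_{k\ge1}\ \sup_{\theta_0=(T_0,\bfx_0)}\bbP_{\theta_0}\big(\Pi_k(\Theta_{T_0})<\alpha\big)=0 .
\end{equation}
This is a weak form of calibration.
It asks only that the topologies with support at least $\alpha$ form a valid confidence set, at any prescribed level, once $\alpha$ is small enough.

\subsection{The mutation model}

Alleles lie in a finite set $H$ with $|H|\ge2$, so $N=|H|^n$.
They evolve along branches according to a known, irreducible rate matrix $Q$.
Throughout, $Q$ is reversible with respect to a distribution $\pi$, and the allele at the root has law $\pi$.
The law $P_\theta$ of the leaf alleles $(X_1,\dots,X_n)$ then depends only on the underlying unrooted tree.
Let $\bar q=\sum_a\pi(a)|Q(a,a)|$ be the mean mutation rate.
The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $Q$, on the parameter $\lambda$ of Section~\ref{sec:examples}, and on $n$ when $n$ is fixed.

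Let $\gamma=\gamma_1\le\gamma_2\le\cdots$ be the positive eigenvalues of $-Q$, with eigenfunctions $f=f_1,f_2,\dots$ orthonormal in $L^2(\pi)$.
Then
\begin{equation}\label{spectral}
D_t(a,b):=\frac{e^{tQ}(a,b)}{\pi(b)}-1=\sum_je^{-\gamma_jt}f_j(a)f_j(b)=O(e^{-\gamma t}).
\end{equation}
It follows that $\E_\theta[f(X_i)f(X_j)]=e^{-\gamma d_\theta(i,j)}$, and so
\begin{equation}\label{distances}
\big|e^{-\gamma d_\theta(i,j)}-e^{-\gamma d_{\theta'}(i,j)}\big|\le C\,h(\theta,\theta').
\end{equation}
Let $\Delta(a,b)$ be the least number of jumps that lead from $a$ to $b$.
It is a metric on $H$, and
\begin{equation}\label{short}
e^{tQ}(a,b)\asymp (t\wedge1)^{\Delta(a,b)},\qquad t>0 .
\end{equation}

We use a standard consequence of the four-point condition.
If all branches of an unrooted binary tree are longer than $2\delta$, then any tree whose leaf distances differ from its own by at most $\delta$ has the same topology, and corresponding branches differ by at most $2\delta$.
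Also, a tree in $\Theta^{K,n}$ has exactly $n-1$ distinct distances between distinct leaves, and the order of the distances determines its ranked topology.
Hence, by \eqref{distances}, $h$ is a metric on each of our spaces which makes it a disjoint union of open orthants with their usual topology.
In particular,
\begin{equation}\label{separated}
h(\theta,\Theta_T)>0\qquad\text{for }\theta\notin\Theta_T .
\end{equation}

Finally, let $S$ be a split of the leaves into two nonempty sets.
We write $|S|$ for the size of the smaller set, and $x_S$ for the length of the branch of the unrooted tree that induces $S$, with $x_S=0$ if there is none.
Let $p_S(\theta)$ be the probability that the pattern is constant on each side of $S$ but not constant overall.

\section{A sharp threshold for posteriors on trees}\label{sec:results}

Recall the radius $\ell_k$ from \eqref{ell}.

\begin{thm}\label{thm:barrier}
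Fix $n\ge4$, and let $\Pi$ be a prior on $\Theta=\Theta^{U,n}$ or $\Theta=\Theta^{K,n}$ that does not depend on $k$.
Suppose that $\rho\ell_k$ is a uniform radius for $\Pi$ for some $\rho\in(0,1)$.
Put $r=k^{-2/5}$.
\begin{enumerate}
\item[(U)] If $\Theta=\Theta^{U,n}$, let $T_0$ be any topology in which $\{1,2\}$ is not a cherry.
Let $\theta_k\in\Theta_{T_0}$ give length $\gamma^{-1}\log(1/r)$ to the external branches of leaves $1$ and $2$, and length $r^2$ to all other branches.
Then
\[
\E_{\theta_k}\Pi_k\big(\{1,2\}\text{ is a cherry}\big)\to1 .
\]
\item[(K)] If $\Theta=\Theta^{K,n}$, let $T_0$ be any ranked topology whose root is not adjacent to a leaf.
Let $\theta_k\in\Theta_{T_0}$ have holding time $r$ before the first merger, and all other holding times $r^2$.
Then
\[
\E_{\theta_k}\Pi_k\big(\text{the root is adjacent to a leaf}\big)\to1 .
\]
\end{enumerate}
In particular, $\Pi$ is not honest.
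\end{thm}

No regularity is assumed: the prior may be singular, and may couple topology and branch lengths in any way.
The next theorem shows that the constant is sharp, and that there are priors to which Theorem~\ref{thm:barrier} applies.

\begin{thm}\label{thm:priors}
Fix $n\ge4$.
Each of $\Theta^{U,n}$ and $\Theta^{K,n}$ carries the following priors, which do not depend on $k$:
\begin{enumerate}
\item[(i)] an honest prior, with a positive Lebesgue density on every $\Theta_T$, for which $\rho\ell_k$ is a uniform radius for every $\rho>1$;
\item[(ii)] a prior for which $M_k/\sqrt k$ is a uniform radius for every sequence $M_k\to\infty$.
\end{enumerate}
\end{thm}

The geometry behind Theorem~\ref{thm:barrier} is contained in the next lemma.
Let $A_k$ be the set of trees in $B(\theta_k,\ell_k)$ that do not have the false feature.
Thus $\{1,2\}$ is not a cherry in case (U), and the root is not adjacent to a leaf in case (K).

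\begin{lem}\label{lem:geometry}
In both cases there is a function $W:\Theta\to[0,\infty)$, $1$-Lipschitz for $h$, with the following property.
For large $k$, every $\theta\in A_k$ and every $\eps\in[r^{7/5},r^{4/3}]$, some $\theta'\in\Theta$ with the false feature satisfies
\[
W(\theta')=(1+o(1))\eps,\qquad \KL(P_{\theta'}\|P_\theta)\le(2+o(1))\eps^2 .
\]
The $o(1)$ terms tend to zero as $k\to\infty$, uniformly in $\theta$ and $\eps$.
\end{lem}

\begin{rmk}
Informally, $A_k$ is a thin sheet with false trees beside it at order $\log k$ different scales $\eps$, all far below the resolution $k^{-1/2}$ of the data.
Each scale becomes visible at some larger sample size.
Contraction at that sample size forces the prior to give the scale at least about $(\log k)^{-\rho^2}$ times the mass of the sheet.
When $\rho<1$, the scales together outweigh the sheet.
This is a statistical counterpart of the standard fact that doubling measures give no mass to porous sets.
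\end{rmk}

\section{Examples}\label{sec:examples}

We now turn to the two priors studied by \citet{kkk}.
Under the Kingman prior $\Pi^{K,n}$, the ranked topology is uniform and the holding times are independent, with the one for $j$ lineages exponential of rate $\binom j2$.
Under the uniform prior $\Pi^{U,n}$, the topology is uniform and the branch lengths are independent and exponential of rate $\lambda$.
Both examples rest on two lemmas, which use the standard testing and prior mass arguments of \citet{ghosal2000}.

\begin{lem}\label{lem:upper}
There is $C=C(Q,\lambda)$ such that $C\sqrt{n\log k/k}$ is a uniform radius for $\Pi^{U,n}$ whenever $4\le n=n_k\le k$.
For fixed $n$ the same holds for $\Pi^{K,n}$, with $C=C(Q,n)$.
\end{lem}

\begin{lem}\label{lem:evidence}
Let $A,V\subseteq\Theta$ be Borel sets with $\Pi(V)>0$, and suppose that $\chi^2(P_{\theta_0}\|P_\theta)\le\zeta$ for all $\theta\in V$.
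Then $\big(\E_{\theta_0}\Pi_k(A)\big)^2\le e^{k\zeta}\,\Pi(A)/\Pi(V)$.
\end{lem}

\subsection{Kingman coalescent prior}

Lemma~\ref{lem:upper} is sharp for the Kingman prior with six leaves, and that prior is not honest either.

\begin{thm}\label{thm:kingman}
Let $\Pi=\Pi^{K,6}$.
There are $c>0$, a ranked topology $T_0$ and trees $\theta_k\in\Theta_{T_0}$ such that
\[
\E_{\theta_k}\Pi_k\Big(B\big(\theta_k,c\sqrt{\log k/k}\big)\cup\Theta_{T_0}\Big)\to0 .
\]
\end{thm}

These trees are close to a star of height $t\asymp(\log k/k)^{1/3}$.
Parallel mutations hide a branch that cuts off two leaves better than one that cuts off three.
Trees with three cherries therefore fit the data over a larger volume of holding times than trees with a three-against-three split.

\subsection{Uniform prior}

For the uniform prior we also obtain the exact dependence on $n$.

\begin{thm}\label{thm:uniform}
There are $c,C,\kappa>0$, depending only on $Q$ and $\lambda$, such that the following holds for $\Pi=\Pi^{U,n}$ whenever $4\le n=n_k\le k^\kappa$ for large $k$.
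The sequence $C\sqrt{n\log k/k}$ is a uniform radius, and there are trees $\theta_k=(T_k,\bfx_k)\in\Theta^{U,n}$ with
\[
\E_{\theta_k}\Pi_k\Big(B\big(\theta_k,c\sqrt{n\log k/k}\big)\cup\Theta_{T_k}\Big)\to0 .
\]
\end{thm}

In Corollary~2 of \citet{kkk}, the true trees are the successive stages $\theta_0|_n$ of a single infinite-leaf tree.
Each stage is obtained from the last by inserting a new branch at one end of an existing branch, and attaching a new leaf at the node between them.
Old branches keep their lengths.
Our lower bound persists in that setting.

\begin{cor}\label{cor:exponent}
Let $\Pi=\Pi^{U,n}$.
If $4\le n_k=O(\sqrt{\log k})$, then a constant multiple of $(\log k)^{3/4}/\sqrt k$ is a uniform radius.
If $n_k=\lfloor\sqrt{\log k}\rfloor$ for large $k$, there are $c>0$ and an infinite-leaf tree $\theta_0$ such that
\[
\liminf_{k\to\infty}\ \E_{\theta_0|_{n_k}}\Pi_k\Big(B\big(\theta_0|_{n_k},\,c(\log k)^{3/4}/\sqrt k\big)\Big)=0 .
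\]
\end{cor}

The tree $\theta_0$ belongs to the support of the infinite-leaf prior in the product topology, although it is not a typical draw from that prior.

\section{Discussion}\label{sec:discussion}

For a fixed number of leaves we have found three uniform rates.
The standard priors give $\sqrt{\log k/k}$ in the cases treated above, the best honest priors give $\sqrt{\log\log k/(2k)}$, and suitable dishonest priors give $1/\sqrt k$.
By Lemma~\ref{lem:geometry}, the data in Theorem~\ref{thm:barrier} cannot distinguish the true tree from one with the false feature.
An undecided posterior would be appropriate there, but fast contraction at larger sample sizes forces it to decide, and to decide wrongly.

All of our lower bounds concern the worst case.
They do not conflict with consistency at a fixed tree, and they do not exclude faster rates at a fixed or typical tree.
Theorem~\ref{thm:barrier} uses the same prior at many sample sizes, so it does not cover priors tuned to $k$, or corrections applied after the posterior has been computed.
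The priors of Theorem~\ref{thm:priors} are existence results, and we make no claim that they are convenient for computation.
We have not determined the worst-case rate of the Kingman prior when $n$ grows, nor treated unknown or non-reversible mutation models.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:barrier}}

\emph{Step 1: prior mass near $A_k$.}
For $V\subseteq A_k$ put $V^+=\{\theta\in\Theta:h(\theta,V)<4r^{4/3}\}$.
We show that there are $\Lambda_k\to\infty$ such that, for large $k$,
\begin{equation}\label{expansion}
\Pi(V^+)\ge\Lambda_k\Pi(V)\qquad\text{for all Borel }V\subseteq A_k .
\end{equation}
Fix $\rho_1\in(\rho,1)$, and put $\delta=(1-\rho/\rho_1)/2$.
For $\eps\in[r^{7/5},r^{4/3}]$, let $m$ be the least integer $m\ge16$ with $\rho_1\ell_m\le\eps$.
Uniformly in $\eps$ we have $\rho_1\ell_m\sim\eps$ and $\log m\asymp\log k$, so
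\begin{equation}\label{m}
2m\eps^2=(\rho_1^2+o(1))\log\log k .
\end{equation}
Let $F_\eps=V^+\cap\{\delta\eps\le W\le2\eps\}$.
Given $\theta\in V$, take $\theta'$ from Lemma~\ref{lem:geometry}.
Then $h(\theta,\theta')\le2\eps$ and $\rho\ell_m\le(1-2\delta)\eps$.
Since $W$ is $1$-Lipschitz, $B(\theta',\rho\ell_m)\subseteq F_\eps$ for large $k$.
The hypothesis at sample size $m$ therefore gives $\E_{\theta'}\Pi_m(F_\eps)=1-o(1)$, uniformly in $V$, $\theta$ and $\eps$.

Consider the randomized test that draws a tree from $\Pi_m$ and reports whether it lies in $F_\eps$.
The data processing inequality for this test yields
\[
\E_{\theta'}\Pi_m(F_\eps)\,\log\frac1{\E_\theta\Pi_m(F_\eps)}\le m\KL(P_{\theta'}\|P_\theta)+\log2 .
\]
By Lemma~\ref{lem:geometry} and \eqref{m}, $\E_\theta\Pi_m(F_\eps)\ge(\log k)^{-\rho_1^2-o(1)}$ for all $\theta\in V$.
Averaging the posterior over the prior predictive law returns the prior, so
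\[
\Pi(F_\eps)=\int_\Theta\E_\theta\Pi_m(F_\eps)\,\Pi(d\theta)\ge(\log k)^{-\rho_1^2-o(1)}\,\Pi(V).
\]
The values $\eps=r^{7/5}(3/\delta)^i$, $i=0,1,\dots$, give disjoint subsets $F_\eps$ of $V^+$, and at least $c\log k$ of these values are at most $r^{4/3}$.
Summing proves \eqref{expansion} with $\Lambda_k=(\log k)^{1-\rho_1^2-o(1)}$.

\emph{Step 2: the likelihood on $A_k$.}
Each branch length of $\theta_k$ is of order $r$ or $r^2$, or tends to infinity.
By \eqref{short}, each $P_{\theta_k}(\bfa)$ is of order $r^j$ for an integer $j\ge0$.
Thus $kP_{\theta_k}(\bfa)$ is either at least $ck^{1/5}$ or at most $Ck^{-1/5}$.
With probability tending to one, no pattern of the second kind is observed, and $h(P_{\theta_k},\hat P)\le\ell_k$ by Lemma~\ref{lem:likelihood}(c).
Fix such data.

Let $\theta\in A_k$.
For each observed pattern, both $u_\bfa$ and $\sqrt{k_\bfa}$ are within $\sqrt k\,\ell_k$ of $\sqrt{kP_{\theta_k}(\bfa)}\ge ck^{1/10}$, so $u_\bfa\ge\sqrt{k_\bfa}/2$.
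Lemma~\ref{lem:likelihood}(a) gives
\[
-\log\Phi(\theta)\le5k\,h(P_\theta,\hat P)^2\le20k\ell_k^2=10\log\log k .
\]
By Lemma~\ref{lem:likelihood}(b), moving a distance $4r^{4/3}$ changes $\Phi$ by at most $4C_0k^{-1/30}$, which is less than $\Phi(\theta)/2$ for large $k$.
Hence, for each $s>0$, the set $V=A_k\cap\{\Phi>s\}$ satisfies $V^+\subseteq\{\Phi>s/2\}$.
Applying \eqref{expansion} and integrating over $s$ gives
\[
2\int_\Theta\Phi\,d\Pi\ge\Lambda_k\int_{A_k}\Phi\,d\Pi ,
\]
that is, $\Pi_k(A_k)\le2/\Lambda_k$.
By hypothesis, the posterior mass outside $B(\theta_k,\ell_k)$ tends to zero in expectation.
All remaining trees have the false feature. \qed

\subsection{Proof of Theorem~\ref{thm:priors}(i)}

We build a Markov kernel $\Gamma$ that moves mass between topologies and between scales, and a prior that dominates half of its own image under $\Gamma$.
The map $\theta\mapsto\sqrt{P_\theta}$ embeds $(\Theta,h)$ isometrically in the unit sphere of $\R^N$.
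Let $\Pi^0$ be $\Pi^{U,n}$ or $\Pi^{K,n}$, as appropriate.
For each $T$ and $j\in\mathbb Z$, fix a maximal $2^{-j}$-separated subset $\mathcal N_{T,j}$ of $\Theta_T$.

\emph{Construction.}
A \emph{move of range $R$} from $\theta$ is made as follows.
Choose $T$ uniformly, and choose an integer $j$ with $2^{-j}\le R$ with probability proportional to $2^{-j}$.
If $\mathcal N_{T,j}\cap B(\theta,2R)$ is empty, stay at $\theta$.
Otherwise choose $z$ uniformly from this set, and draw the new tree from $\Pi^0$ conditioned on $\Theta_T\cap B(z,2^{-j})$.

Suppose that $\theta'\in\Theta_T$, $h(\theta,\theta')\le R$ and $0<s\le R$.
Then the move lands in $\Theta_T\cap B(\theta',s)$ with probability at least $c(s/R)^{N+1}$.
Indeed, the $j$ with $s/4<2^{-j}\le s/2$ has probability at least $s/(8R)$.
A volume comparison shows that there are then at most $(20R/s)^N$ candidates for $z$, and one of them is within $2^{-j}$ of $\theta'$.

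The \emph{scales} of $\theta$ are the numbers in the finite list
\[
1,\qquad \sqrt{P_\theta(\bfa)}\quad(\bfa\in H^n),\qquad h(\theta,\Theta_T)\quad(T\text{ with }\theta\notin\Theta_T).
\]
They are positive by \eqref{separated}, and continuous in $\theta$.
Put $w(u)=1/\{(|u|+2)\log^2(|u|+2)\}$.
Weights of this kind go back to the method of mixtures for the law of the iterated logarithm \citep{robbins1970}.
The kernel $\Gamma(\theta,\cdot)$ picks a scale $\sigma$ uniformly from the list, picks $l\in\mathbb Z$ with probability proportional to $w(l)$, and makes a move of range $2^l\sigma$.
Considering $l=\lceil\log_2(R/\sigma)\rceil$, we get, for $\theta',s,R$ as above and every scale $\sigma$ of $\theta$,
\begin{equation}\label{kernel}
\Gamma\big(\theta,\Theta_T\cap B(\theta',s)\big)\ge c\,w\big(\log(R/\sigma)\big)(s/R)^{N+1}.
\end{equation}
Define $\Pi=\sum_{i\ge0}2^{-i-1}\Pi^0\Gamma^i$.
This prior is equivalent to $\Pi^0$, so it has a positive density, and $\Pi\ge\frac12\Pi\Gamma$.

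Fix $\theta_0\in\Theta_{T_0}$, $L\ge1$, and data in $G_L$.
The constants $c_L,C_L$ below do not depend on $k$, $\theta_0$ or the data.
Put $\Psi(\theta)=\int_{\Theta_{T_0}}\Phi(\theta')\,\Gamma(\theta,d\theta')$, so that
\begin{equation}\label{resolvent}
\int_\Theta\Psi\,d\Pi\le2\int_{\Theta_{T_0}}\Phi\,d\Pi .
\end{equation}
For a tree $\theta$, write $M=\max\{1,\sqrt k\,h(\theta,\theta_0)\}$ and $Y=-\log\Phi(\theta)$.
Lemma~\ref{lem:likelihood} gives $M\le\sqrt L+\sqrt Y$.
Apply \eqref{kernel} with $\theta'=\theta_0$, $R=M/\sqrt k$ and $s=s_L/\sqrt k$.
By Lemma~\ref{lem:likelihood}(c), every scale $\sigma$ of $\theta$ satisfies
\begin{equation}\label{psi}
\Psi(\theta)\ge c_L\,w\Big(\log\frac{M}{\sqrt k\,\sigma}\Big)M^{-N-1}.
\end{equation}

\emph{Honesty.}
Let $\theta\notin\Theta_{T_0}$ and $\sigma=h(\theta,\Theta_{T_0})$.
We claim that $\Psi(\theta)\ge c_L\Phi(\theta)$.
Suppose first that $6C_0\sqrt k\,\sigma\le\Phi(\theta)$.
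Then $\Phi\ge\Phi(\theta)/2$ on $B(\theta,3\sigma)$, and the claim follows from \eqref{kernel} with $\theta'\in\Theta_{T_0}\cap B(\theta,2\sigma)$, $R=2\sigma$ and $s=\sigma$.
Otherwise $1\le M/(\sqrt k\,\sigma)\le6C_0Me^Y$.
Then \eqref{psi} gives $\Psi(\theta)\ge c_L(1+Y)^{-N-3}$, which is at least a constant multiple of $e^{-Y}=\Phi(\theta)$.

The claim and \eqref{resolvent} imply $\Pi_k(\Theta_{T_0})\ge c_L/(2+c_L)$ on $G_L$.
Since $\bbP_{\theta_0}(G_L)\ge1-N/L$, this proves \eqref{honest}.

\emph{Contraction.}
Fix $\rho>1$, and let $h(\theta,\theta_0)>\rho\ell_k$ with $k$ large.
Then $M=\sqrt k\,h(\theta,\theta_0)$ is large, and $\log\log k\le2M^2/\rho^2$.
We claim that $\Psi(\theta)/\Phi(\theta)\to\infty$ as $k\to\infty$, uniformly in such $\theta$, in $\theta_0$, and in the data in $G_L$.

Suppose that $u_\bfa\in[1,M^2]$ for some $\bfa$.
The scale $\sigma=\sqrt{P_\theta(\bfa)}$ in \eqref{psi} gives $\Psi(\theta)\ge c_LM^{-N-2}$.
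Since $Y\ge(M-\sqrt L)^2$, the claim holds in this case.

Otherwise each $u_\bfa$ is below $1$ or above $M^2$, and we inspect the sum in Lemma~\ref{lem:likelihood}(a).
If $u_\bfa>M^2$, then $|u_\bfa-\sqrt{k_\bfa}|\le M+\sqrt L$ shows that the coefficient $1+k_\bfa/\xi_\bfa^2$ is at least $2-C_L/M$.
If $u_\bfa<1\le k_\bfa$, the coefficient is at least $2$.
The remaining patterns have $(u_\bfa-\sqrt{k_\bfa})^2<1$.
Hence
\[
Y\ge(2-C_L/M)\big((M-\sqrt L)^2-N\big)\ge2M^2-C_L'M .
\]
The scale $\sigma=1$ in \eqref{psi} gives
\[
\Psi(\theta)\ge\frac{c_LM^{-N-1}}{\log k\,(\log\log k)^2}\ge c_L'M^{-N-5}e^{-2M^2/\rho^2}.
\]
As $\rho>1$, the claim holds in this case too.

By the claim and \eqref{resolvent}, the posterior mass outside $B(\theta_0,\rho\ell_k)$ tends to zero uniformly on $G_L$.
Letting $L\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:priors}(ii)}

Regard $\Theta$ as a subset of $\R^N$ as above, and let $X$ be its closure, which is compact.
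We use three published results.
\begin{itemize}
\item Every nonempty compact $X\subset\R^N$ carries a probability measure $\nu$ with $0<\nu(B(x,2s))\le C\nu(B(x,s))$ for all $x\in X$ and $s>0$ \citep{volberg1987}; see also \citet[Theorem~3.1]{kaenmaki2012}.
\item For such a doubling measure, $\nu$-almost every point of a Borel set is a point of $\nu$-density one of that set \citep[Chapter~1]{heinonen2001}.
\item The real field with exponentiation is o-minimal \citep{wilkie1996}.
Hence each nonempty set $G$ definable in it has $\dim(\overline G\setminus G)<\dim G=\dim\overline G$ \citep[Chapter~4]{dries1998}.
\end{itemize}

We must check that $\nu$ gives no mass to $X\setminus\Theta$.
This set is definable by \eqref{spectral}.
It is closed and nowhere dense in $X$, because the locally compact space $\Theta$ is open in its closure.
We show by induction on dimension that every closed definable set $F$ that is nowhere dense in $X$ is $\nu$-null, the empty set being the base case.

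For $\delta>0$, let $F_\delta$ be the set of $x\in F$ for which some $z\in X$ has $|z-x|<\delta$ and $\operatorname{dist}(z,F)>|z-x|/2$.
This set is open in $F$.
It is also dense in $F$: take $z\in X\setminus F$ close to a given point of $F$, and let $x$ be a point of $F$ nearest to $z$.
By Baire's theorem, the definable set $G=\bigcap_{\delta>0}F_\delta=\bigcap_{j\ge1}F_{1/j}$ is dense in $F$.
The closure of $F\setminus G$ thus has smaller dimension than $F$, and is null by induction.
For $x$ and $z$ as above, $B(z,|z-x|/2)$ misses $F$ and, by doubling, carries a fixed fraction of the mass of $B(x,2|z-x|)$.
So no point of $G$ is a density point of $F$, and $\nu(G)=0$.
This completes the induction.

Thus $\Pi=\nu$ is a prior on $\Theta$, and we can finish with a prior mass ratio argument as in \citet{ghosal2000}.
On $G_L$, the integral of $\Phi$ is at least $\frac12e^{-L}\Pi(B(\theta_0,s_L/\sqrt k))$.
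For $j\ge\sqrt L$, doubling shows that the shell $\{j<\sqrt k\,h(\theta,\theta_0)\le j+1\}$ has at most $C_Lj^C$ times the prior mass of that ball.
On the shell, $\Phi\le e^{-(j-\sqrt L)^2}$.
Therefore, on $G_L$ and for large $k$,
\[
\Pi_k\big(h(\theta,\theta_0)>M_k/\sqrt k\big)\le C_L\sum_{j\ge M_k-1}j^Ce^{-(j-\sqrt L)^2}\to0 .
\]
Let $L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:kingman}}

Put $t=(\eta\log k/k)^{1/3}$.
Let $T_0$ be a ranked topology whose root induces the split $S_0=123|456$.
Let $\theta_k$ have holding times $t,t^3,t^3,t^3,Jt^3$, listed from the leaves to the root.
We will choose $J\ge1$ first and $\eta\in(0,1)$ afterwards.
Implied constants depend on $J$ or $\eta$ only where indicated, and $k$ is large in terms of both.

\emph{Expansion at a star.}
Let $x^*=(x^*_S)$ describe the star with six external branches of length $t$, and let $P_*$ be its law.
If $\bfa$ equals $a$ on one side of $S$ and $b\ne a$ on the other, put $q_S(\bfa)=\pi(a)Q(a,b)$.
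Otherwise put $q_S(\bfa)=0$.
For a nonconstant pattern, $q_S(\bfa)$ is the derivative of its probability in $x_S$ when all branch lengths vanish.
Pattern probabilities are smooth in the branch lengths of each topology.
So, if $\theta$ has branch lengths $x=(x_S)=O(t)$ and $\bfa$ is nonconstant,
\begin{align}
P_\theta(\bfa)-P_*(\bfa)&=\sum_Sq_S(\bfa)(x_S-x_S^*)+O(t\|x-x^*\|),\label{taylor1}\\
p_S(\theta)-p_S(*)&=\bar q\,(x_S-x^*_S)+O(t\|x-x^*\|).\label{taylor2}
\end{align}
Moreover $p_S(*)=O(t^{|S|})$, since at least $|S|$ leaves must differ from the center of the star.
By \eqref{taylor2}, $p_S(\theta_k)=p_S(*)+O(Jt^3)$ and $p_{S_0}(\theta_k)\ge\bar qJt^3$.

Suppose that $h(\theta,\theta_k)\le Rt^{3/2}$ for a constant $R\ge1$.
By \eqref{distances}, the branches of $\theta$ are $O(t)$.
Also $|p_S(\theta)-p_S(\theta_k)|\le2Rt^{3/2}\sqrt{p_S(\theta_k)}+R^2t^3$.
Inserting this in \eqref{taylor2}, first for all splits together and then for each one, gives
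\begin{equation}\label{windows}
\|x-x^*\|=O(Rt^2),\qquad |x_S-x_S^*|=O_{R,J}\big(t^{(3+|S|)/2}\big).
\end{equation}
If $R=1$ and $x_{S_0}=0$, then \eqref{taylor2} yields $p_{S_0}(\theta)\le C_1t^3$, with $C_1$ independent of $J$ and $\eta$.
Fix $J$ with $\sqrt{\bar qJ}>\sqrt{C_1}+1$.
Then every tree in $B(\theta_k,t^{3/2})$ has the split $S_0$.
From now on constants may depend on $J$.

\emph{Prior masses.}
Let $A$ be the set of trees in $B(\theta_k,C\sqrt{\log k/k})$ that have the split $S_0$, where the radius is that of Lemma~\ref{lem:upper}.
By that lemma, it suffices to prove $\E_{\theta_k}\Pi_k(A)\to0$.

Parametrize each unranked rooted topology by its height and its four internal branch lengths.
On each ranking, these coordinates are a unimodular linear function of the holding times.
So the prior density lies in $[1/2,1]$ for trees of height $O(t)$.
On $A$, \eqref{windows} confines all five coordinates to intervals of length $O_\eta(t^2)$.
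The three internal branches of the unrooted tree have $|S|=2,3,2$, and each contains a different internal branch of the rooted tree.
Hence
\[
\Pi(A)=O_\eta(t^2\cdot t^2\cdot t^{5/2}\cdot t^3\cdot t^{5/2})=O_\eta(t^{12}).
\]
Let $V$ consist of the trees of shape $(1,(2,((3,4),(5,6))))$ that satisfy three conditions.
The height is in $(t,t+t^2)$, the branch above $\{2,\dots,6\}$ is shorter than $t^2$, and the other three internal branches are shorter than $t^{5/2}$.
Those three branches have $|S|=2$, and $\Pi(V)\ge t^{23/2}/2$.

\emph{Comparison of likelihoods.}
Let $\theta\in V$.
Giving the same allele to all internal nodes and using \eqref{short} shows that $P_\theta\ge cP_*$.
We also have $P_{\theta_k}\le CP_*$.
To see this, assign alleles to the internal nodes of the unrooted tree $\theta_k$.
The assignment has weight of order $t^{E+3I}$, where $E$ and $I$ are the sums of $\Delta$ over external and internal branches.
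Let $z$ be the allele at one end of the branch inducing $S_0$.
Each internal branch lies on at most three of the paths from that node to the leaves, so $\sum_i\Delta(z,a_i)\le E+3I$.
The weight is thus $O(P_*(\bfa))$.

Now consider the term $(P_{\theta_k}(\bfa)-P_\theta(\bfa))^2/P_\theta(\bfa)$, noting that $\|x-x^*\|=O(t^2)$ for both trees.
For a constant pattern, it is $O(t^4)$.
If $q_S(\bfa)>0$ for some $S$, the numerator is $O(t^{3+|S|})$ by \eqref{taylor1}, and the denominator is at least $ct^{|S|}$.
For any other pattern, $|P_{\theta_k}(\bfa)-P_\theta(\bfa)|$ is both $O(t^3)$ and $O(P_\theta(\bfa))$.
Thus $\chi^2(P_{\theta_k}\|P_\theta)\le C_2t^3$, with $C_2$ independent of $\eta$.
Lemma~\ref{lem:evidence} gives
\[
\big(\E_{\theta_k}\Pi_k(A)\big)^2=O_\eta\big(k^{C_2\eta}\,t^{1/2}\big),
\]
which tends to zero if $\eta<1/(6C_2)$.
The theorem follows with $c=\sqrt\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniformproof}

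The upper bound is Lemma~\ref{lem:upper}.
For the lower bound, put $\omega=\lambda/\gamma$ and define $\eps$ and $t$ by
\[
\eps=e^{-\gamma t}=\sqrt{\eta\log k/k}.
\]
The constants $\eta\in(0,1)$ and $\kappa\in(0,0.01)$ will be taken small.
Other constants depend only on $Q$ and $\lambda$, and $k$ is large in terms of $\eta$.

\emph{The true tree.}
Start from an unrooted binary tree, the \emph{core}, with $m$ leaves, all branches of length at least $1$, and diameter at most $20\log n$.
We require $g=n-m\ge n/3$ distinct marked leaves $u_1,\dots,u_g$.
Each $u_i$ must have an external branch of length $3$, and another core leaf $v_i$ within distance $9$.
A maximally balanced tree with $m=\lceil n/2\rceil$ and all lengths $3$ qualifies.
Obtain $\theta_k$ by attaching, for each $i$, a new leaf $y_i$ by a branch of length $t$ at the point at distance $1$ from $u_i$.
In any other tree, the core will mean the subtree spanned by the same $m$ leaves, with nodes of degree two suppressed.

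For a small constant $c_0>0$, and $C$ from Lemma~\ref{lem:upper}, let
\[
A=A'\cup A'',\qquad A'=B(\theta_k,c_0\sqrt n\,\eps),\qquad A''=\Theta_{T_k}\cap B\big(\theta_k,C\sqrt{n\log k/k}\big).
\]
By that lemma, it suffices to show $\E_{\theta_k}\Pi_k(A)\to0$.

\emph{The trees in $A$.}
Let $\theta\in A$.
By \eqref{distances}, its distances between core leaves are within $\delta=Cn^{20\gamma+1}\eps/\sqrt\eta$ of the true ones, and $\delta\to0$ if $\kappa$ is small.
So its core has the true topology, with branch lengths within $2\delta$ of the true ones.
We claim that the part of $\theta$ outside the core has total length at least $0.95\,gt$.

On $A''$, \eqref{distances} gives $e^{-\gamma d_\theta(y_i,u_i)}\le C\sqrt{n/\eta}\,\eps$, so $d_\theta(y_i,u_i)\ge0.98\,t$.
The topology is $T_k$, so the external branch of $y_i$ has length at least $0.98\,t-4$.
This proves the claim on $A''$.

For $\theta\in A'$, write $h=h(\theta,\theta_k)$.
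Let $F=\sum_iw_if(X_{y_i})f(X_{u_i})$ for a unit vector $(w_i)\in\R^g$.
Under $\theta_k$, given the alleles on the core, the $f(X_{y_i})$ are independent and bounded, with means $O(\eps)$.
Hence $\E_{\theta_k}F^2\le C(1+n\eps^2)\le2C$, while $|F|\le C\sqrt n$.
Write $P_\theta-P_{\theta_k}=2\sqrt{P_{\theta_k}}\,(\sqrt{P_\theta}-\sqrt{P_{\theta_k}})+(\sqrt{P_\theta}-\sqrt{P_{\theta_k}})^2$.
By Cauchy--Schwarz and $\sqrt n\,h\le1$,
\[
|\E_\theta F-\E_{\theta_k}F|\le2h\,(\E_{\theta_k}F^2)^{1/2}+C\sqrt n\,h^2=O(h).
\]
Taking the supremum over $(w_i)$ gives
\[
\sum_{i=1}^g\big(e^{-\gamma d_\theta(y_i,u_i)}-e^{-\gamma d_{\theta_k}(y_i,u_i)}\big)^2\le Cc_0^2n\eps^2 ,
\]
and the same holds with $v_i$ in place of $u_i$.
The true distances here are at most $t+8$.
So, if $c_0$ is small, at least $0.96\,g$ indices $i$ have both $d_\theta(y_i,u_i)$ and $d_\theta(y_i,v_i)$ within $0.1$ of their true values.

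For such an $i$, the path from $y_i$ meets the path between $u_i$ and $v_i$ at distance
\[
\tfrac12\big(d_\theta(y_i,u_i)+d_\theta(u_i,v_i)-d_\theta(y_i,v_i)\big)\in[0.8,1.2]
\]
from $u_i$.
This point is interior to the external core branch of $u_i$, so it is where $y_i$ joins the core.
These points are distinct for distinct $i$.
The paths from them to the leaves $y_i$ are therefore disjoint, and each has length at least $t-1$.
This proves the claim on $A'$.

Given the topology, the $2m-3$ core branch lengths and the length outside the core are independent under the prior.
Each core branch length is a sum of independent exponential variables, and so has density at most $\lambda$.
The length outside the core is a sum of at most $2n$ of them.
A Chernoff bound with parameter $0.99\lambda$ gives
\begin{equation}\label{massA}
\Pi(A)\le(4\lambda\delta)^{2m-3}\,100^{2n}e^{-0.94\lambda gt}\le n^{Cn}\eta^{-n}\eps^{2m-3+0.94\,\omega g}.
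\end{equation}

\emph{The competing trees.}
Fix a topology with the true core topology in which $y_1,\dots,y_g$ form a clade, joined to the core by a single stem.
Let $V$ be the set of trees with this topology such that each core branch length exceeds its true value by an amount in $[0,\eps/n]$, and the stem and the external branches of all $y_i$ have length at least $0.6\,t$.
There are at most $n^{2n}$ topologies, and the true core branches lie in $[1,20\log n]$.
Since $g\ge2$,
\begin{equation}\label{massV}
\Pi(V)\ge n^{-Cn}\eps^{2m-3+0.6\,\omega(g+1)}\ge n^{-Cn}\eps^{2m-3+0.9\,\omega g}.
\end{equation}

Let $\bar P$ be the product of the true law of the core leaves and $\pi^{\otimes g}$.
Conditioning on the alleles on the core, and using \eqref{spectral} and convexity, gives
\[
\chi^2(P_{\theta_k}\|\bar P)\le(1+C\eps^2)^g-1=O(n\eps^2).
\]
For $\theta\in V$ we claim that $P_\theta/\bar P=1+O(\eps)$ pointwise.
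The core leaves contribute a factor $1+O(\eps)$, because $s\mapsto\log e^{sQ}(a,b)$ is Lipschitz on $[1,\infty)$.
Next, condition on the allele at the base of the stem.
The density of $(X_{y_i})$ at $(a_i)$ relative to $\pi^{\otimes g}$ is the conditional mean of $\prod_i(1+D_{s_i}(Z_i,a_i))$, where $s_i$ is the external length of $y_i$ and $Z_i$ is the allele at its neighbor.
Each linear term has conditional mean $O(\eps^{1.2})$, as $y_i$ is at distance at least $1.2\,t$ from the base.
Each $D_{s_i}$ is $O(\eps^{0.6})$, so the higher terms sum to $O(n^2\eps^{1.2})$.
Since $n^2\eps^{0.2}\le1$, the claim follows.
Consequently $\chi^2(P_{\theta_k}\|P_\theta)\le Cn\eps^2$ on $V$.

By Lemma~\ref{lem:evidence}, \eqref{massA}, \eqref{massV} and $g\ge n/3$,
\[
\big(\E_{\theta_k}\Pi_k(A)\big)^2\le\big(k^{C\eta}\,n^C\eta^{-1}\eps^{\omega/75}\big)^n\le\big(k^{C\eta+C\kappa-\omega/150+o(1)}\big)^n .
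\]
For small $\eta$ and $\kappa$ this tends to zero, uniformly over the admissible cores.
The theorem follows with $c=c_0\sqrt\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:exponent}}

The first assertion follows from Lemma~\ref{lem:upper}.
For the second, note that a growth step at the leaf end of an external branch turns that leaf into a cherry with two freely chosen lengths.
Repeated steps can thus replace a leaf by any rooted binary tree, with any positive lengths.
Labels play no role, since the prior is exchangeable.

Start from a tree with four leaves and all lengths $1$.
Suppose that we have built a tree with $n'$ leaves and all branches of length at least $1$.
Take $k$ so large that $n=n_k\ge10n'$, that $\log n$ exceeds the diameter of this tree, and that the length $t$ of Section~\ref{sec:uniformproof} is at least $1$.
Put $g=\lceil n/3\rceil$.
Form a maximally balanced rooted tree with $n-g-n'+1\ge g$ leaves and all lengths $3$, and attach $g$ long branches to it as in Section~\ref{sec:uniformproof}.
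Replace one leaf of the old tree by the result.

The new tree has $n$ leaves, its branches have length at least $1$, and its core has diameter at most $\log n+6\lceil\log_2n\rceil\le20\log n$.
So it is an admissible choice of $\theta_k$.
Iterating defines $\theta_0$ and a subsequence of sample sizes along which the lower bound of Theorem~\ref{thm:uniform} applies.
Finally, $\sqrt{n_k\log k}\sim(\log k)^{3/4}$. \qed

\section{Proofs of technical lemmas}\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:likelihood}}

Put $\phi_0(u)=e^{-u^2}$, and $\phi_j(u)=(u^2/j)^je^{j-u^2}$ for $j\ge1$.
Since $\sum_\bfa(k_\bfa-u_\bfa^2)=0$, we have $\Phi(\theta)=\prod_\bfa\phi_{k_\bfa}(u_\bfa)$.
The function $-\log\phi_j$ and its derivative vanish at $\sqrt j$, and its second derivative is $2+2j/u^2$.
Taylor's theorem gives (a), and also $\phi_j(u)\le e^{-d^2}$, where $d=|u-\sqrt j|$.

As all factors lie in $[0,1]$, part (b) follows once $|\phi_j'(u)|=2|j/u-u|\phi_j(u)$ is bounded uniformly in $j$ and $u$.
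This is clear for $j=0$, so let $j\ge1$.
If $u\ge1/2$, then $|\phi_j'(u)|\le4d(1+d)e^{-d^2}$.
If $u<1/2$, then $|\phi_j'(u)|\le2eu\,(eu^2/j)^{j-1}\le e$.

Finally, $0\le-\log\Phi(\theta_0)=k\KL(\hat P\|P_{\theta_0})\le k\chi^2(\hat P\|P_{\theta_0})$, and the last quantity has mean $N-1$.
Markov's inequality bounds $\bbP_{\theta_0}(G_L^c)$, and the rest of (c) follows from (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

Throughout we use $\ell_k=o(r)$ and $r^{3/2}=o(\eps)$.

\emph{Case (U).}
Let $W(\theta)$ be the Hellinger distance between the law of $(X_1,X_2)$ and $\pi\otimes\pi$.
It is $1$-Lipschitz, since taking marginals does not increase $h$.

Let $\theta\in A_k$, and call the subtree spanned by leaves $3,\dots,n$ its core.
For $i,j\ge3$ we have $P_{\theta_k}(X_i\ne X_j)=O(r^2)$, and hence the same bound under $\theta$.
Thus
\[
1-e^{-\gamma d_\theta(i,j)}=\tfrac12\E_\theta\big(f(X_i)-f(X_j)\big)^2=O(r^2),
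\]
and the core has total length $O(r^2)$.
Since $\{1,2\}$ is not a cherry, the external branches of leaves $1$ and $2$ end at points $v_1$ and $v_2$ of the core.
By \eqref{distances}, their lengths $t_1,t_2$ satisfy $e^{-\gamma t_i}\sim r$.

Write $\|\cdot\|$ for the norm of $L^2(\pi\otimes\pi)$.
By \eqref{spectral} there is $\tau$ with $\|D_\tau\|=2\eps$, and $e^{-\gamma\tau}\asymp\eps$.
Put $s=(t_1+t_2-\tau)/2$ and $s_i=t_i-s$.
Then $s_1+s_2=\tau$, $s_i=\tau/2+o(1)$ and $e^{-\gamma s}\asymp r/\sqrt\eps\to0$, so $s,s_1,s_2>0$.
Form $\theta'$ by deleting the external branches of leaves $1$ and $2$, and attaching at $v_1$ a stem of length $s$ that ends in the cherry $\{1,2\}$, with external lengths $s_1,s_2$.
Under $\theta'$, the pair $(X_1,X_2)$ has density $1+D_\tau$ relative to $\pi\otimes\pi$.
Hence $W(\theta')\sim\|D_\tau\|/2=\eps$.

The alleles on the core have the same law under both trees.
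Condition on them, and let $z_i$ be the allele at $v_i$.
The conditional densities of $(X_1,X_2)$ relative to $\pi\otimes\pi$, under $\theta$ and $\theta'$ respectively, are
\begin{align*}
\psi(a,b)&=\big(1+D_{t_1}(z_1,a)\big)\big(1+D_{t_2}(z_2,b)\big),\\
\psi'(a,b)&=\sum_z\pi(z)\big(1+D_s(z_1,z)\big)\big(1+D_{s_1}(z,a)\big)\big(1+D_{s_2}(z,b)\big)\\
&=1+D_{t_1}(z_1,a)+D_{t_2}(z_1,b)+D_\tau(a,b)+O(e^{-\gamma s}\eps).
\end{align*}
Both are $1+O(r)$, so their Kullback--Leibler divergence is $(\frac12+o(1))\|\psi'-\psi\|^2$.
If $z_1=z_2$, then $\psi'-\psi=D_\tau+o(\eps)$.
The event $z_1\ne z_2$ has probability $O(r^2)$, and on it $\psi'-\psi=O(r)$.
By the chain rule and data processing,
\[
\KL(P_{\theta'}\|P_\theta)\le(2+o(1))\eps^2+O(r^4)=(2+o(1))\eps^2 .
\]

\emph{Case (K).}
Write $p_i$ and $x_i$ for $p_S$ and $x_S$ when $S$ separates leaf $i$ from the others.
Let $W(\theta)$ be the Euclidean distance from $(\sqrt{p_i(\theta)})_{i=1}^n$ to the line spanned by $(1,\dots,1)$.
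The $n$ events involved are disjoint, so $W$ is $1$-Lipschitz.

Let $\theta\in A_k$ have height $t$.
By \eqref{distances}, all its leaf distances are $2r+o(r)$, so $t\sim r$.
On any tree of total length $O(r)$, two or more mutations occur with probability $O(r^2)$, and so
\begin{equation}\label{firstorder}
p_S=\bar q\,x_S+O(r^2).
\end{equation}
If $|S|\ge2$, then $p_S(\theta_k)=O(r^2)$.
Hence $p_S(\theta)=O(r^2)$, and $x_S=O(r^2)$ in $\theta$.
The root of $\theta$ lies on an internal branch of the unrooted tree, so the path from it to leaf $i$ consists of the branch of length $x_i$ and parts of internal branches.
Therefore $x_i=t+O(r^2)$ for every $i$.

Let $y=(n-1,-1,\dots,-1)$, which is orthogonal to $(1,\dots,1)$.
Define $\delta>0$ by $\bar q\,\delta^2|y|^2/(4t)=\eps^2$.
Then $\delta\asymp\eps\sqrt r$, so $r^2=o(\delta)$ and $\delta=o(r)$.
Keep the unrooted topology and the internal lengths of $\theta$, and let $v$ be the neighbor of leaf $1$.
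Change the external lengths so that leaf $1$ is at distance $t+(n-1)\delta$ from $v$, and every other leaf is at distance $t-\delta$ from $v$.
The new external lengths are
\[
x_i'=t+\delta y_i+O(r^2)>0 .
\]
Placing the root on the branch of leaf $1$, at distance $n\delta/2$ from $v$, gives an ultrametric tree $\theta'$.
By \eqref{firstorder},
\[
\sqrt{p_i(\theta')}=\sqrt{\bar qt}+\tfrac12\sqrt{\bar q/t}\;\delta\,(y_i+o(1)),
\]
so $W(\theta')\sim\eps$.

To bound the divergence, rescale each branch $e$ to unit time and reveal the whole mutation history.
The log-likelihood ratio of $\theta'$ to $\theta$ on $e$ is
\[
J_e\log(x_e'/x_e)-(x_e'-x_e)\int_0^1|Q(Z_u,Z_u)|\,du,
\]
where $Z$ is the allele process on $e$ and $J_e$ is its number of jumps.
Under $\theta'$, stationarity gives $J_e$ mean $\bar qx_e'$ and the integral mean $\bar q$.
Thus
\[
\KL(P_{\theta'}\|P_\theta)\le\bar q\sum_{i=1}^n\Big(x_i'\log\frac{x_i'}{x_i}-x_i'+x_i\Big)=(1+o(1))\frac{\bar q\,\delta^2|y|^2}{2t}=(2+o(1))\eps^2 .
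\]
If two internal nodes of $\theta'$ have equal heights, an arbitrarily small change of heights puts it in $\Theta^{K,n}$.
By continuity this preserves both estimates. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Put $\delta=k^{-3}$ and $t_*=3\gamma^{-1}\log k$.
Say that $\theta'=(T,\bfx')$ \emph{covers} $\theta=(T,\bfx)$ if $0\le x_i'-(x_i\wedge t_*)\le\delta$ for all coordinates $i$.
In that case each branch either grows by an amount in $[0,n\delta]$, or has length at least $t_*$ in both trees.
For $s\ge t$ we have $e^{sQ}\ge e^{-C(s-t)}e^{tQ}$ entrywise.
For $s,t\ge t_*$, the ratio of corresponding entries is $1+O(\delta)$ by \eqref{spectral}.
Since $n^2\delta\le1/k$, covering implies $P_{\theta'}\ge e^{-C/k}P_\theta$ pointwise, and hence
\[
\Phi(\theta')\ge e^{-C}\Phi(\theta),\qquad h(\theta,\theta')^2\le C/k .
\]

The trees that cover $\theta_0$ have prior mass at least $k^{-Cn}$, where $C$ may depend on $n$ for the Kingman prior.
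So $\int\Phi\,d\Pi\ge k^{-Cn}\Phi(\theta_0)$, after increasing $C$.
Rounding each $x_i\wedge t_*$ up to a multiple of $\delta$ gives a grid of at most $k^{Cn}$ trees that together cover every tree.

Let $\eps=C'\sqrt{n\log k/k}$.
For large $k$, each $\theta$ with $h(\theta,\theta_0)>\eps$ is covered by a grid tree $\theta'$ with $h(\theta',\theta_0)>\eps/2$.
Markov's inequality for the square root of the likelihood ratio gives
\[
\bbP_{\theta_0}\big(\Phi(\theta')>e^{-k\eps^2/8}\Phi(\theta_0)\big)\le e^{k\eps^2/16}(1-\eps^2/8)^k\le e^{-k\eps^2/16}.
\]
A union bound over the grid yields $\E_{\theta_0}\Pi_k(h(\theta,\theta_0)>\eps)\le k^{Cn}e^{-k\eps^2/16}$.
For large enough $C'$, this tends to zero uniformly in $\theta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:evidence}}

Put $R_\theta=\Phi(\theta)/\Phi(\theta_0)$, $Z_A=\int_AR_\theta\,d\Pi$ and $Z_V=\int_VR_\theta\,d\Pi$.
Then $\E_{\theta_0}Z_A=\Pi(A)$.
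For $\theta\in V$, we have $\E_{\theta_0}[1/R_\theta]=(1+\chi^2(P_{\theta_0}\|P_\theta))^k\le e^{k\zeta}$.
Jensen's inequality then gives $\E_{\theta_0}[1/Z_V]\le e^{k\zeta}/\Pi(V)$.
Since $\Pi_k(A)\le\sqrt{\Pi_k(A)}\le\sqrt{Z_A/Z_V}$, the result follows from Cauchy--Schwarz. \qed

\end{document}
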